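# The Optimality of Abstraction in Approximate Decision Theoretic Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dearden and Boutilier approximate a Markov decision process by keeping the atoms relevant to its most important objectives and deleting the rest. Keeping $k$ objectives of bounded size takes time $2^{O(k)}$ and may forfeit the entire weight of the others. We ask whether a planner with comparable running time can be sure of recovering some fixed fraction of that weight. We show that it cannot, even when the objectives are independent, have three atoms each, and can all be achieved together. For every weight profile on $n$ objectives and every $k\ge\log^6 n$, recovering such a fraction requires time $2^{\Omega(k)}$. This bound is unconditional for average reward, and holds for ordinary discounting under the exponential time hypothesis. Under the strong form of that hypothesis, the time required approaches the number of abstract states as the objectives grow. Finally, we show that reward span is the best possible guarantee for every reward function with polynomially many discriminants, up to a logarithmic factor in the number of atoms kept.

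**Keywords:** Planning, decision theory, abstraction, approximation, lower bounds, Markov decision processes

## 1 Introduction

A decision-theoretic planning problem usually has several objectives, and its state space grows exponentially with their number. Dearden and Boutilier [8] deal with this by giving some objectives up. They select the atoms that matter most to the reward, add the atoms that can influence these, and solve the resulting abstract Markov decision process (MDP). The abstract policy loses at most $\delta$ per stage, where the *reward span* $\delta$ is the largest variation of the reward within an abstract state. In their running example, a robot delivers coffee optimally and makes no effort to stay dry.

The method is aimed at additive, independent objectives of unequal importance. Suppose there are $n$ of these, with weights $w_1\ge\dots\ge w_n$ and a few atoms each. Keeping the first $k$ costs time $2^{O(k)}$ and risks a loss of $\delta_k=w_{k+1}+\dots+w_n$. In exactly this setting, however, the method looks wasteful. Each deleted objective is a tiny MDP that can be solved on its own. A planner could merge these solutions [15, 20], solve many different abstractions, or search with their values as heuristics. Could any such planner be sure of recovering even one per cent of $\delta_k$?

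In this paper we show that it could not. Our results hold for every weight profile and for $k$ anywhere between $\log^6 n$ and $n$:

(a) Guaranteeing a loss of at most $(1-\varepsilon)\delta_k$ requires time $2^{\Omega(k)}$, even with independent three-atom objectives. For average reward this needs no complexity assumption. For ordinary discounting it follows from the exponential time hypothesis (ETH).

(b) Under the strong hypothesis (SETH), for every $\zeta>0$ there is an objective size at which the time required exceeds the number of abstract states raised to the power $1-\zeta$.

(c) For non-additive rewards given by discriminants, improving on the best span achievable with $k$ atoms requires time $2^{\Omega(k/\log n)}$.

Earlier lower bounds are of two kinds. The first concerns exact solution. Probabilistic propositional planning is EXP-complete [14]. The deterministic analogue of our problem, finding a word accepted by each of several automata, is PSPACE-complete [13]. It has tight conditional time bounds [16, 23], and some extensions of it have unconditional ones [21]. These arguments do not apply to approximation, since a plan that sacrifices a single automaton can falsify the whole simulated computation.

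The second kind rules out polynomial-time approximation. The closest result is that of Condon, Feigenbaum, Lund and Shor [7]: the largest number of automata accepting a common word is PSPACE-hard to approximate within some fixed power of the input size. See [19] for restricted automata, and [10, 22] for optimization in classical planning. These results do not determine the accuracy attainable in a given amount of time. Tight trade-offs are known for problems such as Clique under a gap version of ETH [3], but we know of none for planning.

In Section 2 we recall the abstraction method and its guarantee. In Section 3 we construct problems in which either all $n$ objectives can be achieved or fewer than $k$ can. To achieve an objective, the agent must run a program to acceptance, and the objectives already achieved serve as the program's memory. The memory is encoded so that it remains reliable whichever objectives the agent sacrifices. Section 4 derives (a) and (b), and Section 5 derives (c). Section 6 discusses the limits of these results.

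## 2 Decomposable MDPs and their Abstractions

### 2.1 Representation

We use the probabilistic STRIPS representation of [8]. An action consists of *aspects*, which affect disjoint sets of atoms and are resolved independently. An aspect has mutually exclusive and exhaustive conditions, called *discriminants*, each with a distribution over effects. A set of atoms is *closed* if, whenever an effect mentions an atom of the set, the associated discriminant mentions only atoms of the set.

**Definition 2.1** A problem has *$n$ blocks of width $c$* if its atoms are partitioned into $n$ closed sets of at most $c$ atoms each. The blocks are *independent* if no aspect affects two of them. The problem is *additive* if $R=\sum_i w_iR_i$, where $R_i$ is a $0/1$ function of block $i$ and $w_1\ge\dots\ge w_n>0$. We write $W=\sum_i w_i$ and $\delta_k=\sum_{i>k}w_i$.

Independent blocks interact only in that they all receive the same action.

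We measure value per stage. Under *discounting*, a policy $\pi$ has value
$$v_\pi(s)=(1-\beta)\,E\sum_{t\ge0}\beta^tR(S^t).$$
Under the *average criterion*, $v_\pi(s)=\liminf_{T}\frac1T E\sum_{t<T}R(S^t)$. Let $v^*(s)$ be the supremum over all policies, including history-dependent ones. Let $q^*(s,a)$ be the supremum over those that begin with action $a$.

The notation $O^*$ hides factors polynomial in the length of the problem description. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### 2.2 The Guarantee of Abstraction

The atoms of a closed set form an MDP by themselves [8, Theorem 3.3]. Suppose the reward varies by at most $\delta$ among states that agree on these atoms. Then, under discounting, the abstract policy loses at most $\beta\delta$ per stage [8, Theorem 3.9], and the abstract value is within $\delta/2$ of $v^*$ [8, Lemma 3.8]. For additive problems this takes the following form.

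**Proposition 2.1** *For an additive problem of width $c$ and $k<n$, a policy with $v^*-v_\pi\le\delta_k$ can be computed in time $O^*(2^{O(ck)})$, under either criterion. If the actions are deterministic and $1/(1-\beta)$ is polynomially bounded, time $O^*(2^{ck})$ suffices.*

**Proof** Keep the first $k$ blocks and solve the abstract MDP by linear programming [18]. The resulting policy is optimal for $R'=\sum_{i\le k}w_iR_i$, and $R'\le R\le R'+\delta_k$. This gives the first claim.

Under discounting, the reward at stage 0 does not depend on the policy, so the loss is at most $\beta\delta_k$. It is therefore enough to solve the abstract MDP to accuracy $(1-\beta)\delta_k$. Value iteration does this in polynomially many sweeps over its $2^{ck}$ states. ■

Our lower bounds ask much less of an algorithm than a complete policy.

**Definition 2.2** A *planner* is a deterministic algorithm that, given a problem and a state $s$, returns one action $a$. Its *regret* at $s$ is $v^*(s)-q^*(s,a)$.

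The regret is a lower bound on the loss of every policy that begins with $a$. Our results therefore cover online search as well as off-line policy construction.

## 3 Constructing Hard Problems

Throughout this section, $r\ge3$ is a fixed integer. The parameters $n$ and $m$ are large, with
$$m=O(n),\qquad m/\log^4n\to\infty. \tag{1}$$

### 3.1 Programs

**Definition 3.1** A *program* with $m$ bits is a directed multigraph with a start node and an accepting node. Each edge is unlabelled, flips one bit, tests one bit for a given value, or requires a coin to show a given face. The bits are initially zero. The coin is tossed at the start, and again after each edge that mentions it. A player, who sees the bits and the coin, moves along edges whose conditions hold.

The *value* of the program is the supremum of the probability of reaching the accepting node. The program is *$\tau$-winnable* if some strategy reaches that node in at most $\tau$ moves in expectation.

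A random bit that the player cannot foresee is obtained by discarding the current coin and reading the next. Hence a space-bounded machine with nondeterministic and random moves can be written as a program, whose nodes record the machine's state and head positions. The following facts are standard. The replacement of universal moves by coin tosses goes back to Condon [6].

**Lemma 3.1**

*(a) Let $\Lambda$ be a language decidable in time $2^{O(\ell)}$. From an input of length $\ell$, one can build in polynomial time a program with $O(\ell)$ bits. It is $2^{2^{O(\ell)}}$-winnable if the input is in $\Lambda$, and has value at most $2^{-\ell}$ otherwise.*

*(b) From a CNF formula with $\ell$ variables, one can build in polynomial time a coin-free program with $\ell$ bits. It is winnable in polynomially many moves if the formula is satisfiable, and has value 0 otherwise.*

**Proof** (a) By [4], $\Lambda$ is accepted by an alternating machine in space $O(\ell)$. We may assume that its branching is binary and that all branches halt within $Z=2^{O(\ell)}$ steps.

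A round of the program runs this machine, with the player making the existential choices and the coin making the universal ones. If the machine rejects, the player is stuck. Otherwise $Z+\ell$ coins are tossed. The program accepts if all are heads, and begins a new round if not.

On an input in $\Lambda$, the player can avoid getting stuck, and wins after $2^{Z+\ell}$ rounds in expectation. On any other input, each round leaves the player stuck with probability at least $2^{-Z}$, and accepts with probability at most $2^{-Z-\ell}$. The value is then at most $2^{-\ell}$.

(b) The program first offers to flip each bit in turn. Then, for each clause in turn, it offers one test edge per literal. ■

### 3.2 Registers

We shall store the memory as parities. Parities allow a robust test that a whole vector equals a constant, but they do not directly allow a robust test of one bit. We therefore eliminate tests of single bits.

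Let $m'=\lceil m/r\rceil$. We use $r+2$ *registers*, each holding a vector in $\mathbb F_2^{m'}$. Registers $y_1,\dots,y_r$ hold the bits of the program. The spare register $y_0$ is initially zero, and $y_{r+1}$ holds the name of the current node. An *instruction* tests some registers for equality with constants, and then adds constants to some registers. It may also carry a coin condition.

**Lemma 3.2** *A program of size $n^{O(1)}$ can be converted in polynomial time into a set of instructions with the same value. A $\tau$-winnable program becomes $O(m\tau)$-winnable.*

**Proof** By (1), node names fit in one register. An instruction leading from node $p$ to node $p'$ tests $y_{r+1}=p$ and adds $p+p'$ to that register. Flips and coin conditions translate directly.

Consider an edge from $p$ to $p'$ that tests whether bit $v$ of $y_a$ equals $x$. Write $\mathbf 1_u$ for the $u$th unit vector. We introduce new nodes $p_1,p_2$ and the following instructions:

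1. Move from $p$ to $p_1$.
2. At $p_1$ or at $p_2$, for any $u\ne v$, add $\mathbf 1_u$ to both $y_a$ and $y_0$.
3. Move from $p_1$ to $p_2$, testing $y_a=x\mathbf 1_v$.
4. Move from $p_2$ to $p'$, testing $y_0=0$.

These instructions change neither $y_a+y_0$ nor bit $v$ of $y_a$. So $p'$ can be reached only if that bit equals $x$, and on arrival $y_a$ and $y_0$ have their original contents. Conversely, if the bit equals $x$, the player can move the other bits to $y_0$ and back in $O(m)$ moves. ■

### 3.3 Assigning Roles

A *role* is a list of $b$ linear functionals, each defined on one register. A set of roles is *complete* if, for every register, the functionals on that register have no common zero other than $0$. If a register differs from a given constant, some functional in a complete set therefore takes different values on the two.

We obtain roles from the Gilbert–Varshamov argument, derandomized by conditional expectations as in [17].

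**Lemma 3.3** *Suppose $\binom LD2^{m'-bD}<1$. In time $2^{m'}(m'Lb)^{O(1)}$ one can find linear maps $g_1,\dots,g_L:\mathbb F_2^{m'}\to\mathbb F_2^b$, any $D$ of which have trivial common kernel.*

**Proof** Choose the matrices at random. The expected number of pairs consisting of a vector $y\ne0$ and a set of $D$ maps vanishing on $y$ is less than 1. Fix the entries one at a time, without increasing this expectation. The contribution of each $y$ is the $D$th elementary symmetric polynomial in the conditional probabilities $\Pr(g_p(y)=0)$, which can be computed in polynomial time. ■

It is not enough to give each block one fixed role. When $n$ is much larger than $m$, the agent could then falsify a test and still keep a constant fraction of the blocks. Instead, block $i$ will have a separate role $h_j(i)$ for each objective $j$. We need every large set of blocks to receive many distinct roles for nearly every $j$. This property is akin to two-source extraction [5]. The point of the next lemma is that it can be enforced in subexponential time, because any failure already shows up in the collisions among about $\sqrt L\log n$ blocks.

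**Lemma 3.4** *Fix $\gamma\in(0,1]$. For sufficiently large $L\le n^2$, one can compute in time $2^{O(\sqrt L\log^2n)}$ an integer $\kappa=O(\sqrt L\log n)$ and maps $h_1,\dots,h_n:[n]\to[L]$ with the following property. For every $T\subseteq[n]$ with $|T|\ge\kappa$, fewer than $\kappa$ indices $j$ fail to satisfy*
$$\frac1{|h_j(T)|}<\frac1{|T|}+\frac{1+\gamma}L. \tag{2}$$

**Proof** Choose $t$ so that $\mu=\binom t2/L$ lies in $[\gamma/8,\gamma/4]$. Put
$$\sigma=\gamma^2/32,\qquad d=\lceil\sigma^{-2}\ln n\rceil,\qquad \kappa=\lceil 2td/\sigma\rceil .$$
A *probe* is a sequence of $d$ disjoint $t$-element subsets of $[n]$. A probe *flags* a map $h$ if $h$ fails to be injective on more than a fraction $\mu+\sigma$ of these subsets.

A random map is non-injective on each subset with probability at most $\mu$, independently. By Hoeffding's inequality, a given probe flags it with probability at most $\exp(-2\sigma^2d)\le n^{-2}$. For independent random maps $h_1,\dots,h_n$, the expected number of pairs consisting of a probe and a set of $2td$ indices that it flags is thus at most
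$$n^{td}\,n^{2td}\,n^{-4td}<1 .$$
Fix the values $h_j(i)$ one at a time, without increasing this expectation. Exhaustive enumeration computes the conditional expectations in time $(nL)^{O(td)}$, which is within the stated bound. Every probe now flags fewer than $2td$ of the maps.

Let $|T|=K\ge\kappa$, and suppose that $h_j$ violates (2), with $|h_j(T)|=D$. The number of $t$-subsets of $T$ on which $h_j$ is injective is the $t$th elementary symmetric polynomial in its $D$ fibre sizes. By Maclaurin's inequality this is at most $\binom Dt(K/D)^t$. So the probability that $h_j$ is injective on a random $t$-subset of $T$ is zero if $D<t$, and otherwise is at most
$$\prod_{a=0}^{t-1}\frac{1-a/D}{1-a/K}\le\prod_{a=0}^{t-1}\Bigl(1-a\Bigl(\frac1D-\frac1K\Bigr)\Bigr)\le \exp(-(1+\gamma)\mu).$$
By the choice of $\mu$,
$$\exp(-(1+\gamma)\mu)\le1-(1+\gamma)\mu+2\mu^2\le1-\mu-2\sigma .$$

For a random probe inside $T$, the expected fraction of subsets on which $h_j$ is non-injective is therefore at least $\mu+2\sigma$. Since the fraction is at most 1, the probe flags $h_j$ with probability at least $\sigma$. No probe flags $2td$ maps, so fewer than $2td/\sigma$ maps violate (2). ■

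**Lemma 3.5** *In time $2^{m/r+o(m)}$ one can compute integers $K$ and $\kappa=o(m)$, and a role $\rho(j,i)$ for all $i,j\in[n]$, with the following property. Whenever $T,J\subseteq[n]$ have sizes $K$ and $\kappa$, the set $\{\rho(j,i):i\in T\}$ is complete for some $j\in J$. One may take either*

*(i) $b=1$ and $K=200(r+2)^2m'$; or*

*(ii) $b=(r+2)r^2$ and $K=(1+o(1))\,m/(r(r-1)(r-2))$.*

**Proof** In each case we define $L=\Theta(m)$ roles, and let $\rho(j,i)$ be role number $h_j(i)$. By (1), Lemma 3.4 takes time $2^{o(m)}$ and gives $\kappa=o(m)$, so $\kappa\le K$. Some $j\in J$ then satisfies (2). It remains to check that (2) implies completeness.

(i) Since $\binom{10m'}{m'}<2^{5m'}$, Lemma 3.3 gives $10m'$ functionals, any $9m'$ of which have trivial common kernel. A role is one of these functionals applied to one register, so $L=10(r+2)m'$. Put $\theta=1/(10(r+2))$. Any set that omits at most $m'=\theta L$ roles is complete. With $\gamma=\theta/2$ and $K=2L/\theta$, inequality (2) gives
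$$|h_j(T)|>L/(1+\theta)\ge(1-\theta)L .$$

(ii) Let $D=\lceil(m'+1)/(r^2-r)\rceil$ and $L=rD$. Since $2^{L+m'-r^2D}<1$, Lemma 3.3 gives $L$ maps to $\mathbb F_2^{r^2}$, any $D$ of which have trivial common kernel. Role $p$ applies $g_p$ to each of the $r+2$ registers, so any $D$ roles form a complete set. With $\gamma=1$ and $K=\lceil rD/(r-2)\rceil$, the right side of (2) is at most $1/D$. ■

### 3.4 The MDP

Let $P_0$ and $P_1$ be programs with $m$ bits and size $n^{O(1)}$, sharing only their accepting node. Convert them by Lemma 3.2. Each of the $n$ blocks has the states
$$\mathit{fresh},\quad \mathit{wait}_0,\ \mathit{wait}_1,\quad \mathit{play}_0,\ \mathit{play}_1,\quad \mathit{lost},\quad \mathit{won}_\omega\ \ (\omega\in\mathbb F_2^b).$$
In case (i) of Lemma 3.5 there are eight states, so three atoms suffice. In case (ii), $b+1$ atoms suffice, and unused valuations behave like *lost*. In the start state $s_0$, all blocks are *fresh*.

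The actions are $\mathit{Commit}(e)$, $\mathit{Start}(j,e)$, $\mathit{Do}(j,I)$ and $\mathit{Finish}(j)$, for $e\in\{0,1\}$, $j\in[n]$ and each instruction $I$. We regard $\mathit{Finish}(j)$ as carrying an instruction that only tests whether $y_{r+1}$ names the accepting node. Table 1 gives the effects on block $i$. In all cases not listed, the block is unchanged.

| State of block $i$ | Action | Result |
|---|---|---|
| $\mathit{fresh}$ | $\mathit{Commit}(e)$ | $\mathit{wait}_e$ |
| $\mathit{fresh}$ | any other | $\mathit{lost}$ |
| $\mathit{wait}_e$ | $\mathit{Start}(i,e)$ | $\mathit{play}_0$ or $\mathit{play}_1$, equally likely |
| $\mathit{play}_x$ | $\mathit{Do}(i,I)$, $I$ has no coin condition | $\mathit{play}_x$ |
| $\mathit{play}_x$ | $\mathit{Do}(i,I)$, $I$ requires face $x$ | $\mathit{play}_0$ or $\mathit{play}_1$, equally likely |
| $\mathit{play}_x$ | $\mathit{Finish}(i)$ | $\mathit{won}_0$ |
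| $\mathit{play}_x$ | any other | $\mathit{lost}$ |
| $\mathit{won}_\omega$ | $\mathit{Start}(j,e)$, $j\ne i$ | $\omega$ becomes the value of $\rho(j,i)$ on the initial registers of $P_e$ |
| $\mathit{won}_\omega$ | $\mathit{Do}(j,I)$ or $\mathit{Finish}(j)$, $j\ne i$ | check and update $\omega$ |

*Table 1: The dynamics of one block*

In the last row, each bit of $\omega$ corresponds to a functional $g$ of $\rho(j,i)$ on some register $y$. If the instruction tests $y=u$ and the bit differs from $g(u)$, the block becomes *lost*. If all these checks pass, then whenever the instruction adds $u$ to $y$, the value $g(u)$ is added to the bit.

Each action has one aspect per block, so the blocks are independent, and the description has size $n^{O(1)}$. For coin-free programs we replace every toss by the outcome 0, which makes the actions deterministic. Put $k_0=K+\kappa$.

**Theorem 3.6** *Suppose that the first action is $\mathit{Commit}(e)$.*

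*(a) If $P_e$ is $\tau$-winnable, some policy makes all $n$ blocks won after $O(nm\tau)$ stages in expectation, and keeps them won.*

*(b) If $P_e$ has value at most $\eta$, then under every policy, with probability at least $1-n\eta$, fewer than $k_0$ blocks are won at every stage.*

*If the first action is not a commitment, no block is ever won.*

**Proof** The last claim is immediate from Table 1.

(a) For $j=1,\dots,n$, perform $\mathit{Start}(j,e)$, follow the winning strategy using the coin of block $j$, and perform $\mathit{Finish}(j)$. Meanwhile the later blocks wait. The earlier blocks hold the true parities of the registers, so they pass every check. Afterwards, repeat $\mathit{Commit}(e)$, which changes nothing.

(b) A block enters each of the phases *wait*, *play* and *won* at most once. The *session* of block $j$ is the sequence of actions from the one that puts it into *play* to the one that takes it out. If the session ends in *won*, it consists of $\mathit{Start}(j,e)$, then actions $\mathit{Do}(j,I)$ whose coin conditions hold, and finally $\mathit{Finish}(j)$.

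Define the register contents during such a session by starting from the initial registers of $P_e$ and performing all the additions, regardless of the tests. Call the session *honest* if it ends in *won* and all its tests hold for these contents.

An honest session is a winning play of $P_e$. Each toss of block $j$ is independent of the past and of the other blocks, so the policy and the other blocks together amount to a randomized strategy for $P_e$. Hence block $j$ has an honest session with probability at most $\eta$. It suffices to show that whenever $k_0$ blocks are won simultaneously, one of them had an honest session.

At most one block becomes won at each stage. Order these $k_0$ blocks by the time at which they became won. Let $T$ be the first $K$ and $J$ the remaining $\kappa$. By Lemma 3.5, there is a $j\in J$ for which $\{\rho(j,i):i\in T\}$ is complete.

For $i\in T$, the action $\mathit{Finish}(i)$ that made $i$ won cannot lie within the session of $j$, since it would have made $j$ lost. It therefore precedes that session. So every block of $T$ is won when the session begins, and is still won after it ends. By induction along the session, each such block $i$ holds the value of $\rho(j,i)$ on the current register contents.

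If some test $y=u$ had failed, completeness would give a functional $g$, held by a block of $T$, with $g(y)\ne g(u)$. That block would have become lost. Hence the session of $j$ is honest. ■

## 4 The Optimality of Abstraction

A *budget* is an integer function $k=k(n)$, computable in time $n^{O(1)}$, such that for all large $n$
$$k(n)\le k(n+1)\le k(n)+1,\qquad \log^6n\le k(n)<n .$$
A *weight profile* gives rational weights $w_1\ge\dots\ge w_n>0$ for each $n$, computable in time $n^{O(1)}$. Fix a budget, a weight profile and a rational $\varepsilon\in(0,1)$.

**Definition 4.1** A planner *improves on abstraction at width $c$* if, for all large $n$, its regret is at most $(1-\varepsilon)\delta_k$ at every state of every additive problem with these weights and $n$ independent blocks of width $c$.

We make the MDP of Section 3.4 additive by letting $R_i=1$ when block $i$ is won.

**Lemma 4.1** *Suppose that $k_0\le k$, that each of $P_0,P_1$ is either $\tau$-winnable or has value at most $\varepsilon/(4n)$, and that at least one is $\tau$-winnable. Let $\tau'=O(nm\tau)$ be the bound of Theorem 3.6(a). Under the average criterion, or under discounting with*
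$$(1-\beta)\,\tau'W\le\varepsilon\delta_k/4, \tag{3}$$
*every action with regret at most $(1-\varepsilon)\delta_k$ at $s_0$ is a commitment to a winnable program.*

**Proof** The policy of Theorem 3.6(a) has average reward $W$. Since $\beta^t\ge1-(1-\beta)t$, its discounted value is at least $W-(1-\beta)\tau'W$. In both cases, $v^*(s_0)\ge W-\varepsilon\delta_k/4$.

Any $k$ blocks have total weight at most $W-\delta_k$. If the first action is not a commitment to a winnable program, Theorem 3.6 therefore bounds the expected reward at every stage by $W-\delta_k+\varepsilon\delta_k/4$. The regret of such an action is at least $(1-\varepsilon/2)\delta_k$. ■

### 4.1 An Unconditional Bound

We measure time on multitape Turing machines. A polynomially related model changes only the constant $\alpha$.

**Theorem 4.2** *There is an $\alpha>0$, independent of the budget, the weights and $\varepsilon$, such that no planner running in time $O^*(2^{\alpha k})$ improves on abstraction at width 3 under the average criterion. The same holds under discounting with $\beta=1-2^{-2^k}$.*

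**Proof** By the time hierarchy theorem, some language $\Lambda$ is decidable in time $2^{3\ell}$ but not in time $O(2^\ell)$. Given an input of length $\ell$, apply Lemma 3.1(a) to $\Lambda$ to obtain $P_1$, and to its complement to obtain $P_0$. Pad both to $m=C_1\ell$ bits, where $C_1\ge2$ is an integer constant.

Take $r=2C_1$ and case (i) of Lemma 3.5. Choose an integer constant $C_2$ so large that $K\le C_2\ell/2$ and that the winnable program is $\tau$-winnable with $\log\log\tau\le C_2\ell/2$. Let $n$ be least with $k(n)=C_2\ell$.

For large $\ell$ we have $n>C_2\ell$ and $\log n=O(\ell^{1/6})$. Hence (1) holds, $k_0=K+o(m)\le k$, and $2^{-\ell}\le\varepsilon/(4n)$. Moreover $W/\delta_k\le2^{n^{O(1)}}\le2^{2^{k/2}}$, so the stated $\beta$ satisfies (3).

The MDP is built in time $2^{\ell/2+o(\ell)}$ and has size $2^{o(\ell)}$. Let $\alpha=1/(2C_2)$. A planner running in time $O^*(2^{\alpha k})$ returns its action at $s_0$ in time $2^{\ell/2+o(\ell)}$. If it improves on abstraction, then by Lemma 4.1 this action is $\mathit{Commit}(1)$ exactly when the input is in $\Lambda$. This contradicts the choice of $\Lambda$. ■

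The discount factor in the theorem has $2^k$ digits, so Proposition 2.1 still gives time $2^{O(k)}$ for it.

### 4.2 Ordinary Horizons and the Exact Exponent

ETH states that, for some $s>0$, 3-SAT on $\ell$ variables cannot be solved in time $O(2^{s\ell})$. SETH states that, for every $s<1$, the same is true of $q$-SAT for some $q$ [9].

**Theorem 4.3** *Consider discounted problems with deterministic actions, where $\beta$ is part of the input.*

*(a) Under ETH, there is an $\alpha>0$ such that no planner running in time $O^*(2^{\alpha k})$ improves on abstraction at width 3.*

*(b) Under SETH, for every $\zeta\in(0,1)$ there is a width $c$ such that no planner running in time $O^*(2^{(1-\zeta)ck})$ improves on abstraction at width $c$.*

*The constants $\alpha$ and $c$ do not depend on the budget, the weights or $\varepsilon$. The hard problems have $1/(1-\beta)\le n^{O(1)}W/\delta_k$.*

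**Proof** We use the planner to search for a satisfying assignment of a formula with $\ell$ variables and bounded clause width. Fix the variables one at a time. At each step, let $P_e$ be the program of Lemma 3.1(b) for the formula together with unit clauses that record the choices so far and give the next variable the value $e$. Here $m=\ell$ and $\tau'=n^{O(1)}$, and we choose $\beta$ to give equality in (3).

If the current formula is satisfiable and $k_0\le k$, Lemma 4.1 shows that the planner selects a value that keeps it satisfiable. We accept if $\ell$ calls produce a satisfying assignment, and reject otherwise. It remains to choose the parameters.

(a) Let $s$ be the constant of ETH. Take $r\ge\max(3,2/s)$ and case (i) of Lemma 3.5. Choose $C_2$ with $K\le C_2\ell/2$, and let $n$ be least with $k(n)=C_2\ell$. As before, (1) holds and $k_0\le k$. With $\alpha=s/(2C_2)$, the total time is $2^{s\ell/2+o(\ell)}$, contradicting ETH.

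(b) Take case (ii), so that $c=r^3+2r^2+1$. Then
$$\frac{c\,k_0}{\ell}=\frac{r^3+2r^2+1}{r(r-1)(r-2)}+o(1).$$
Choose $r$ so that the fraction on the right is below $1+\zeta$. Let $n$ be least with $k(n)=\lfloor(1+\zeta)\ell/c\rfloor$. Again (1) holds and $k_0\le k$ for large $\ell$. The constructions take time $2^{\ell/3+o(\ell)}$ at most, and the planner takes time $2^{(1-\zeta^2)\ell+o(\ell)}$. Neither exponent depends on the clause width, contradicting SETH. ■

When $W/\delta_k$ is polynomially bounded, part (b) nearly meets Proposition 2.1. A loss of $\delta_k$ can be guaranteed in time $O^*(2^{ck})$, while a loss of $(1-\varepsilon)\delta_k$ cannot be guaranteed in time $O^*(2^{(1-\zeta)ck})$.

The same proofs apply to value estimation. Take $P_0=P_1$. By the bounds in Lemma 4.1, the values of $v^*(s_0)$ for winnable and unwinnable programs differ by at least $(1-\varepsilon/2)\delta_k$. Thus the time bounds of both theorems also hold for estimating $v^*$ to within $(1-\varepsilon)\delta_k/2$. The abstract value function attains $\delta_k/2$.

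## 5 Arbitrary Reward Functions

The method of [8] is not restricted to additive rewards. In general, a reward function $R$ on atoms $G_1,\dots,G_n$ is given by $N$ mutually exclusive and exhaustive conjunctions of literals, each with a rational value. For a set $S$ of these atoms, $\mathit{span}(S)$ is the largest difference in reward between two valuations that agree on $S$. We now write
$$\delta_k=\min_{|S|\le k}\mathit{span}(S).$$
Suppose that each $G_i$ lies in a block of constant width. Then the best abstraction on $k$ reward atoms has $O(k)$ atoms in all, and loses at most $\delta_k$. Exhaustive search finds it in time $O^*(n^k)$.

Span is determined by the two worst valuations in the worst cluster, so one might expect it to be far too pessimistic for some reward functions. We show that it is not. The first step replaces these worst pairs, which depend on $S$, by a single distribution.

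**Lemma 5.1** *Suppose $\delta_k>0$, and let $\theta=2\lceil\log N\rceil/k$. In polynomial time one can compute a number $\lambda\ge\delta_k$ and a distribution $\nu$ on at most $N^2$ pairs $(x,y)$ of valuations such that:*

*(i) $R(y)-R(x)\ge\lambda$ for each pair;*

*(ii) $R(z)\le R(y)$ whenever $z_i\in\{x_i,y_i\}$ for all $i$;*

*(iii) $\Pr_\nu(x_i\ne y_i)\le\theta$ for each $i$.*

**Proof** For an ordered pair $(d,d')$ of discriminants, the *gap* is $R(d')-R(d)$. The *conflict set* is the set of atoms that occur in $d$ and $d'$ with opposite signs. Some valuation of $S$ is consistent with both discriminants exactly when $S$ misses their conflict set. Let $F_\lambda$ be the set of pairs with gap at least $\lambda$. By the definition of $\delta_k$, no $k$ atoms meet all the conflict sets of $F_{\delta_k}$.

We claim that some distribution on $F_{\delta_k}$ puts each atom in the conflict set with probability at most $\theta$. Otherwise, by the minimax theorem, some distribution on atoms gives every one of these conflict sets mass greater than $\theta$. Then $k$ independent draws from it meet all of them with probability at least $1-N^2\exp(-\theta k)>0$, a contradiction.

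By linear programming, find the largest gap $\lambda$ for which $F_\lambda$ supports such a distribution. Since $\delta_k$ is itself a gap, $\lambda\ge\delta_k$. For each pair $(d,d')$ in the support, choose $x\models d$ and $y'\models d'$ that differ exactly on the conflict set. Let $y$ maximize $R$ over the subcube spanned by $x$ and $y'$. It can be found by scanning the discriminants.

Now $R(y)\ge R(y')$, which gives (i). The subcube spanned by $x$ and $y$ lies within that spanned by $x$ and $y'$, which gives (ii) and (iii). ■

**Theorem 5.2** *For all $a\ge1$ and $\varepsilon\in(0,1)$ there is an $\alpha>0$ with the following property. Let $k$ be a budget. For each $n$, let a reward function on $G_1,\dots,G_n$ be computable in time $n^{O(1)}$, with at most $n^a$ discriminants and with $\delta_k>0$. Then no planner running in time $O^*(2^{\alpha k/\log n})$ has regret at most $(1-\varepsilon)\delta_k$ on all problems that have this reward and $n$ blocks of width 8, with $G_i$ in block $i$. This holds unconditionally under the average criterion, and under ETH for discounting with $\beta$ in the input.*

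**Proof** Start from the width-3 MDP of Section 3.4, and add atoms $G_i,X_i,Y_i,A_i,B_i$ to block $i$. Initially the $G_i$ form a valuation of minimum reward, and the other new atoms are false.

Add an action *Draw* that leaves the old atoms unchanged. It has an unconditional aspect that samples $(x,y)$ from $\nu$, writes $x_i$ and $y_i$ into $X_i$ and $Y_i$ for all $i$, and makes every $A_i$ true. In addition, give every action, including *Draw*, the following aspect for each $i$. If $A_i\wedge\neg B_i$ holds, then $B_i$ becomes true, and $G_i$ takes the value of $Y_i$ if block $i$ is won, and of $X_i$ otherwise.

The blocks remain closed, because the only aspect that affects several of them has no condition. Let $S$ be the set of blocks that are won when *Draw* is first performed, with $S=\emptyset$ if it never is. The atoms $G_i$ are written at most once, by the next action. They receive the valuation $z$ that agrees with $y$ on $S$ and with $x$ elsewhere.

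Let the programs be as in Lemma 4.1, and suppose that $k_0\theta\le\varepsilon/4$. Put $\bar R=E_\nu R(y)$. After committing to a winnable program, the agent can win all blocks and then draw, which gives $z=y$. Its average reward is $\bar R$. Its discounted value is at least $\bar R-\varepsilon\lambda/4$, provided we choose $\beta$ so that
$$(1-\beta)(\tau'+2)(\max R-\min R)\le\varepsilon\lambda/4 .$$

Now consider any other first action. We may imagine the pair used by the first *Draw* to be sampled in advance and kept hidden, so that it is independent of $S$. Until that *Draw*, the process is the one analysed in Theorem 3.6. Hence $|S|<k_0$ with probability at least $1-\varepsilon/4$. By (iii),
$$\Pr(z=x)\ge1-\varepsilon/4-k_0\theta\ge1-\varepsilon/2 .$$
The reward at every stage is at most $R(z)$. By (i) and (ii), $E\,R(z)\le\bar R-(1-\varepsilon/2)\lambda$. The regret is thus at least $(1-3\varepsilon/4)\lambda>(1-\varepsilon)\delta_k$, and the conclusion of Lemma 4.1 holds.

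The condition $k_0\theta\le\varepsilon/4$ is met whenever $k_0$ is at most
$$k'(n)=\bigl\lfloor\varepsilon k(n)/(8\lceil a\log n\rceil)\bigr\rfloor .$$
This function increases by at most 1 at each step, is less than $n$, and is $\Omega(\log^5n)$. We can therefore repeat the proofs of Theorems 4.2 and 4.3(a), taking $n$ least with $k'(n)=C_2\ell$. Then $\log n=O(\ell^{1/5})$, so (1) holds. Also $k(n)/\log n=O(\ell)$, with a constant that depends only on $a$, $\varepsilon$ and $C_2$. A sufficiently small $\alpha$ gives the same contradictions. ■

Unlike those of Section 4, these blocks are not independent, since the effects of *Draw* are correlated. Each block is still an exact abstraction on its own.

## 6 Concluding Remarks

### 6.1 Summary

Deleting the less important objectives gives the best possible worst-case trade-off between time and accuracy, up to a constant factor in the number of objectives kept. This is so for each weight profile separately, and on problems whose objectives are small, independent and jointly achievable. For general reward functions with polynomially many discriminants, reward span has the same status up to a logarithmic factor in the size of the abstraction.

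These are worst-case statements, and they do not deny that merging and search help in practice. They show that a better guarantee for such methods must rest on something other than the independence and small size of the objectives. A short horizon is one such assumption. For fixed $\beta$, sampling gives an error that is a small fraction of $W$ at a cost that does not grow exponentially with $n$ [12]. See also [1] for populations of similar components.

### 6.2 Future Directions

Our unconditional bounds concern deterministic planners, and need either average reward or a doubly exponential horizon. We do not know whether the exponent $\Omega(k)$ can be obtained unconditionally when $\beta$ has polynomially many digits.

It would also be interesting to remove the logarithm from Theorem 5.2, and to find the least width at which Theorem 4.2 holds. Width 1 is of particular interest, since there every set of atoms is an exact abstraction.

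## Acknowledgements

Section 3 draws on three earlier ideas besides those cited there. The checking of a computation by many small automata is due to Kozen [13]. The checking of a memory by linear fingerprints is due to Blum et al. [2]. The use of codes to create an approximation gap without the PCP theorem is familiar from parameterized complexity, for example [11].
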